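# A Sharp Trade-off Between Group Privacy and Detection of Intermittent Zero-Dynamics Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order consensus networks in which a defender and an eavesdropper both see the velocities of some monitored agents. The defense of Mao et al. against zero-dynamics attacks (ZDAs) hides a common translation of the positions, but reveals every velocity and every relative position. We ask how much more can be hidden by choosing positive weights on a prescribed graph, and at what cost in detection.

Let $N$ be the number of non-monitored agents. Suppose that the full states of any $k\ge1$ of them are jointly unobservable, uniformly over switching signals, and that every intermittent ZDA on at most $f$ agents is detected. Then $k+f\le N$. Our main results concern equality when the non-monitored agents induce a connected graph. With one monitored agent, equality is attainable exactly when its degree exceeds $k$. For $k=1$, it is attainable exactly when the monitored agents' neighborhoods form a two-colorable hypergraph. With $b$ monitored agents, it is attainable whenever each has at least $64k\ln(4b)$ non-monitored neighbors, and this order cannot be lowered. The same weights expose small output-based topology attacks that involve a non-monitored agent, for almost every hidden state.

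## I. Introduction

Attack detection in a networked control system relies on measurements from a few agents. A zero-dynamics attack changes the state while leaving these measurements unchanged. For a fixed network, the number of misbehaving agents that can be tolerated is limited by the connectivity and the number of sensors [2], [3]. Changing the dynamics during operation can reveal attacks that would otherwise remain hidden [4].

Mao, Jafarnejadsani, Zhao, Akyol and Hovakimyan [1] considered an attacker who anticipates such changes. Its *intermittent* ZDA pauses before the topology switches, and its *cooperative* ZDA also tampers with links. Because the attacker reads the sensors, they require the defense to protect the privacy of the non-monitored agents. With velocity outputs, their strategy detects intermittent ZDAs on any number of agents and leaves one direction unobservable: a common translation of all positions [1, Theorem 1]. This meets their privacy requirement. However, the eavesdropper still recovers all velocities and relative positions, so one leaked position discloses the entire state. The unobservable subspace exhibited for general graphs in [5] is the same line.

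This leads to the question of this paper. *On a given graph, can the coupling weights hide the full state of every group of $k$ non-monitored agents, and how many misbehaving agents can then still be detected?*

John and Katewa [6] showed that opacity of a linear system entails the existence of undetectable attacks, and [7] studies a statistical trade-off between privacy and security. Unobservability has been obtained by designing the communication graph [8], by blocking measurements [9], and by adding feedback that hides selected modes [10], [11]. Here the graph, the sensors and the protocol are fixed, the weights must stay symmetric and positive, and all groups of $k$ agents must be hidden at once. To our knowledge, the attainable levels of privacy and detection have not been determined under these constraints.

Our contributions are the following. All but the first assume that the $N$ non-monitored agents induce a connected graph.

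- Privacy for groups of $k\ge1$ agents and detection of intermittent ZDAs on $f$ agents require $k+f\le N$.
- For one monitored agent, we determine all attainable pairs $(k,f)$. They depend only on $N$ and on the degree of that agent.
- For any monitored set, we characterize when $k=1$ is attainable. The decision problem is NP-complete. Whenever the answer is yes, $f=N-1$ is attainable too.
- For $b\ge2$ monitored agents, the number of non-monitored neighbors per monitored agent that guarantees $k+f=N$ on every such graph is $\Theta(k\log b)$.
- For almost every hidden state, our designs confine stealthy output-based topology attacks on at most $\min\{k+1,N-k\}$ agents to links between monitored agents.
- Under additional connectivity, degree and sensor-count conditions, they also detect arbitrary actuator signals that start from zero state deviation.

Several ideas come from elsewhere. The inequality $k+f\le N$ is a Singleton bound, and the connection between privacy and maximum-distance-separable codes is classical [12]. Our task is to realize such codes as unobservable subspaces of Laplacians on a prescribed graph. Positive vectors orthogonal to selected eigenvectors are known as graphical designs [13]. The use of Galois symmetry to obtain nonzero eigenvector minors follows Emmrich [14], and related genericity results appear in [15], [16]. One step uses a polychromatic coloring of the kind studied in [17].

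Sections II and III give the preliminaries and the problem. Section IV describes the attacks, and Section V states the main results. Section VI gives the design procedure, Section VII gives examples, and Section VIII concludes. Most proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-ones vector and $e_i$ for a coordinate vector. A subscript set selects entries of a vector or rows of a matrix.

The graph $G=(\mathbb V,\mathbb E)$ is undirected and connected. The monitored set $\mathbb M$ is a nonempty proper subset of $\mathbb V$. Put $\mathbb W=\mathbb V\setminus\mathbb M$ and $N=|\mathbb W|$, and let $H$ be the subgraph induced by $\mathbb W$. For $m\in\mathbb M$, let $\mathbb W_m$ be its set of neighbors in $\mathbb W$. Define

$$
\mathbb B=\{m\in\mathbb M:\mathbb W_m\neq\emptyset\},\qquad b=|\mathbb B|,\qquad \delta=\min_{m\in\mathbb B}|\mathbb W_m|.
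$$

### B. Definitions

A *topology* is a symmetric nonnegative weighting $(a_{ij})$ of $\mathbb E$ that is positive on every link with a non-monitored end, and whose positive links form a connected graph on $\mathbb V$. Links inside $\mathbb M$ may therefore be switched off. A *design* is a finite family of topologies, with Laplacians $\mathcal L_r$, $r\in\mathbb S$.

The neighborhoods are *two-colorable* if signs can be assigned to $\mathbb W$ so that every $\mathbb W_m$, $m\in\mathbb B$, contains both signs.

### C. Control Protocol

As in [1], the positions $x$ and velocities $v$ obey

$$
\dot x=v,\qquad \dot v=-v-\mathcal L_{\sigma(t)}x,\qquad y=v_{\mathbb M}. \tag{1}
$$

The switching signal $\sigma:[t_0,\infty)\to\mathbb S$ is piecewise constant, with finitely many switches on bounded intervals. With $z=(x,v)$, we write (1) as $\dot z=A_{\sigma(t)}z$, $y=Cz$. Direct multiplication gives

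$$
A_r^2+A_r=-\operatorname{diag}(\mathcal L_r,\mathcal L_r). \tag{2}
$$

## III. Problem Formulation

**Assumption 1.** The attacker knows the design and the switching signal, and reads the monitored outputs.

**Assumption 2.** The graph $G$ and the set $\mathbb M$ are given. The defender chooses the design, and knows neither the set $\mathbb K$ of misbehaving agents nor the attack times.

### A. System Description

Under attack, the system is

$$
\dot{\breve z}=A_{\sigma(t)}\breve z+(0,g(t)),\qquad \breve y=C\breve z+d(t),
$$

where $g$ is supported on $\mathbb K$ and $d$ is a sensor injection. The defender compares $\breve y$ with the output $y$ of a reference solution $z$ of (1). The deviation is $\mathbf z=\breve z-z$. As in [1], false initial data may make $\mathbf z(t_0)$ nonzero. The attack is *stealthy* if $\breve y\equiv y$.

### B. Privacy of Groups of Agents

Let $\mathcal Z$ be the space of initial states for which (1) has zero output under every switching signal. Equivalently, $\mathcal Z$ is the largest subspace of $\ker C$ that is invariant under all $A_r$. Privacy based on $\mathcal Z$ does not depend on the dwell times or on the order of the topologies.

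**Definition 1.** For $1\le k\le N$, a design is *$k$-private* if the map $(x,v)\mapsto(x_{\mathbb I},v_{\mathbb I})$ sends $\mathcal Z$ onto $\mathbb R^{2k}$ for every $\mathbb I\subseteq\mathbb W$ of size $k$.

Thus, at any chosen time, all values of the positions and velocities of any $k$ non-monitored agents are consistent with the entire output record.

Let $\mathcal U_r$ be the largest $\mathcal L_r$-invariant space of vectors that vanish on $\mathbb M$. It is spanned by the eigenvectors of $\mathcal L_r$ that vanish on $\mathbb M$. Let $\mathcal U$ be the largest space of vectors vanishing on $\mathbb M$ that is invariant under all $\mathcal L_r$. We identify these vectors with their restrictions to $\mathbb W$ when convenient.

**Lemma 1.** *We have $\mathcal U\perp\mathbf 1$ and $\mathcal Z=(\mathcal U+\mathbb R\mathbf 1)\times\mathcal U$. Hence a design is $k$-private if and only if $\mathcal U$ projects onto every $k$ coordinates of $\mathbb W$.*

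*Proof.* The space $\mathcal U$ is invariant under the spectral projector of $\mathcal L_r$ onto $\ker\mathcal L_r=\mathbb R\mathbf 1$. Since $\mathbf 1\notin\mathcal U$, we get $\mathcal U\perp\mathbf 1$ and $\mathcal L_r\mathcal U=\mathcal U$.

The stated product is invariant under all $A_r$ and lies in $\ker C$. Conversely, (2) shows that the velocity components of $\mathcal Z$ form a subspace of $\mathcal U$. For $(x,v)\in\mathcal Z$, both $v$ and $-\mathcal L_rx-v$ are such components. Thus $\mathcal L_rx\in\mathcal U$, which gives $x\in\mathcal U+\mathbb R\mathbf 1$. ∎

**Remark 1.** The strategy of [1] against intermittent ZDAs gives $\mathcal U_r=\{0\}$ for every $r$. It is therefore not 1-private in the sense of Definition 1.

## IV. Stealthy Attack Model

### A. Intermittent Zero-Dynamics Attack

An attack is an *intermittent ZDA* if it contains an exponential burst followed by a pause. Precisely, there are times $\xi<\zeta<\zeta'$, a topology $r$ active on $[\xi,\zeta')$, a scalar $\eta$ and a *direction* $g_0\ne0$ such that

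$$
\begin{aligned}
&g(t)=e^{\eta(t-\xi)}g_0,\quad \mathbf z(t)=e^{\eta(t-\xi)}\mathbf z(\xi) &&\text{on }[\xi,\zeta),\\
&g(t)=0,\quad d(t)\text{ is constant} &&\text{on }[\zeta,\zeta').
\end{aligned}
$$

Its behavior at other times is arbitrary. This includes the attacks of [1, Section IV-A] that pause before a switching time. As there, signals may be complex, in which case all subspaces are complexified.

**Definition 2.** A design is *$f$-secure* if no intermittent ZDA with $|\mathbb K|\le f$ is stealthy under any switching signal.

**Proposition 1.** *Under any switching signal, every nonzero $u\in\mathcal U$ is the direction of a stealthy intermittent ZDA with $\mathbb K=\operatorname{supp}u$. Conversely, the direction of a stealthy intermittent ZDA whose burst occurs under topology $r$ lies in $\mathcal U_r$.*

*Proof.* See Appendix B.

### B. Cooperative Attack

A *cooperative attack* leaves the links intact until a time $t'$. On an interval $[t',t'')$ with one active topology $r$, it replaces $\mathcal L_r$ by $\widehat{\mathcal L}=\mathcal L_r+\Delta$. The matrix $\Delta$ is constant and symmetric with $\Delta\mathbf 1=0$, so links may be removed, reweighted or created. Let $\mathbb D$ index the nonzero rows of $\Delta$. The signals $g$ and $d$ are arbitrary and may act on all agents and sensors.

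The attack is *output-based* if $t',t'',\Delta,g,d$ and $\mathbf z(t_0)$ depend on the initial state only through its class modulo $\mathcal Z$. This class contains everything that the nominal outputs can reveal.

## V. Detectability Under Privacy Constraints

### A. Detectability of Intermittent Zero-Dynamics Attack

**Theorem 1.** *If a design is $k$-private and $f$-secure with $k\ge1$, then the neighborhoods are two-colorable, and*

$$
k\le\delta-1,\qquad k+f\le N. \tag{3}
$$

*If $k+f=N$, then $\dim\mathcal U=k$.*

*Proof.* See Appendix C.

Call a design *$k$-optimal* if it is $k$-private and $(N-k)$-secure. We construct designs with a slightly stronger property.

> **Defense strategy: $k$-uniform design.** All spaces $\mathcal U_r$ equal the column space of one matrix $P\in\mathbb R^{N\times k}$, with $k<N$. Every maximal minor of $P$ and of $[\mathbf 1,P]$ is nonzero.

For such a design, $\mathcal U$ projects onto any $k$ coordinates of $\mathbb W$, and its nonzero vectors have at least $N-k+1$ nonzero entries. By Lemma 1 and Proposition 1, the design is $k$-optimal.

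**Theorem 2.** *Let $H$ be connected and $k\ge1$. A $k$-uniform design exists in each of the following cases.*

1. *The set $\mathbb W$ has a partition into $k+1$ parts, each of which induces a connected graph and meets every $\mathbb W_m$, $m\in\mathbb B$.*
2. *We have $k=1$, and the neighborhoods are two-colorable.*
3. *We have $\delta\ge64k\ln(4b)$.*

*Proof.* See Appendix E.

**Corollary 1.** *Let $H$ be connected. Suppose that there is one monitored agent or, more generally, that all $\mathbb W_m$, $m\in\mathbb B$, coincide. For $k\ge1$ and $f\ge0$, a $k$-private and $f$-secure design exists if and only if (3) holds.*

*Proof.* Necessity is Theorem 1. For sufficiency, choose $k+1$ common neighbors and grow a spanning forest of $H$ rooted at them. Its components satisfy case 1. ∎

**Corollary 2.** *Let $H$ be connected. The following are equivalent: a 1-private design exists; a 1-private and $(N-1)$-secure design exists; the neighborhoods are two-colorable. Deciding these properties is NP-complete.*

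*Proof.* The equivalence follows from Theorems 1 and 2. Hypergraph two-colorability is NP-complete [18]. To encode an instance, put a path on its ground set and attach one monitored agent to the members of each hyperedge. ∎

The order of the degree condition in case 3 is optimal.

**Theorem 3.** *For every $k\ge1$ and $b\ge4$, there is a network with $b$ monitored agents, with $H$ a star, $N\ge2k$ and*

$$
\delta\ge\tfrac k2\lfloor\log_4b\rfloor,
$$

*that has no $k$-optimal design.*

*Proof.* See Appendix F.

For $b<4$, the necessary condition $\delta\ge k+1$ already has the right order.

**Remark 2.** Connectivity of $H$ cannot be dropped from Corollary 1. Let $G$ be a star with a monitored center and $N\ge3$ leaves. Then $\mathcal U\neq\{0\}$ only if two leaves $i,j$ have equal weights in every topology. In that case $e_i-e_j\in\mathcal U$, so no 1-private design is 2-secure.

### B. Detectability of Cooperative Attack

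In [1], privacy is meant to restrict topology attacks to the scope $\mathbb D\subseteq\mathbb M$. Group privacy enforces this restriction for small attacks, even when they are accompanied by arbitrary injections.

**Theorem 4.** *Fix a $k$-uniform design, a switching signal and a class of initial states modulo $\mathcal Z$. Suppose that an output-based cooperative attack satisfies*

$$
\mathbb D\not\subseteq\mathbb M,\qquad |\mathbb D|\le\min\{k+1,N-k\}.
$$

*Then the initial states in this class for which the attack is stealthy lie in a proper affine subspace of the class.*

*Proof.* See Appendix G.

**Remark 3.** The number $k+1$ cannot be increased. Any $k+2$ non-monitored agents support a nonzero vector $c$ orthogonal to $\mathcal U$ and $\mathbf 1$. If they are mutually linked, then $\Delta=\epsilon cc^\top$ keeps their weights positive for small $\epsilon$. The injection $g=\Delta x$ cancels its effect and is output-based. When $\mathcal U=\{0\}$, this construction applies to any single link. The injection need not be a single exponential, so there is no conflict with [1, Theorem 2].

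### C. Detectability of Arbitrary Actuator Signals

The large tolerance $N-k$ is specific to intermittent ZDAs. For arbitrary signals, the number of sensors is a limit, as in [2]. This limit can be reached together with $k$-optimality.

**Theorem 5.** *Assume one of the cases of Theorem 2. Let $h\ge1$, and suppose that $H$ is $h$-connected, $b\ge h$ and $\delta\ge k+h$. Then there is a $k$-uniform design with the following property. Under any switching signal, a stealthy attack with $|\mathbb K|\le h$, $\mathbf z(t_0)=0$, $d=0$ and locally integrable $g$ has $g=0$ almost everywhere.*

*Proof.* See Appendix H.

## VI. Weight Design Procedure

A positive weighting is *generic* if its weights are algebraically independent over $\mathbb Q$. Such weightings are dense among nonnegative weightings. On a connected graph, their Laplacians have simple eigenvalues (Lemma 3).

A matrix $P\in\mathbb R^{N\times k}$ is *balanced* if, for each $m\in\mathbb B$, the origin is interior to the convex hull of the rows of $P_{\mathbb W_m}$. Equivalently, each $P_{\mathbb W_m}$ has rank $k$ and a strictly positive left null vector. This condition is open, depends only on the column space, and is unchanged by positive scaling of rows.

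**Procedure 1.** The input is a generic weighting of the connected graph $H$, with Laplacian $\mathcal L_H$, and $k$ nonconstant eigenvectors that form a balanced matrix $P$.

1. For each $m\in\mathbb B$, choose $a_m^0$ in
$$\mathcal Y_m=\{a\in\mathbb R^{\mathbb W}:\operatorname{supp}a\subseteq\mathbb W_m,\ P^\top a=0\}$$
that is positive on $\mathbb W_m$ and is orthogonal to none of the other $N-k$ eigenvectors.
2. For $a=(a_m)_{m\in\mathbb B}$, let $P(\mu,a)$ continue the columns of $P$ as eigenvectors of
$$\mathcal L_H+\mu\operatorname{diag}\Big(\sum_{m\in\mathbb B}a_m\Big). \tag{4}$$
For small $\mu>0$, solve $P(\mu,a)^\top a_m=0$, $m\in\mathbb B$, with $a$ near $a^0$ and $\operatorname{supp}a_m=\mathbb W_m$.
3. Keep the weights on $H$, and give each link $(m,i)$, $i\in\mathbb W_m$, the weight $\mu[a_m]_i$.
4. To obtain topology $r$, multiply all these weights by any $\gamma_r>0$. Choose any weights inside $\mathbb M$ that keep the graph connected.

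**Proposition 2.** *For every such input, Procedure 1 can be carried out for all sufficiently small $\mu>0$, and it returns a $k$-uniform design.*

*Proof.* See Appendix D.

**Remark 4.** All resulting topologies are connected, so sufficiently long dwell times give consensus in the absence of attacks (see also [1, Proposition 1]). Exact unobservability requires exact weights in step 2. The weights constructed below may also differ greatly in magnitude, and we do not bound their ratios.

## VII. Examples

### A. Three Designs on One Graph

Let $H$ be the path 1–2–3–4, and let the monitored agent 5 be linked to agents 2, 3 and 4. Then $N=4$ and $\delta=3$. By Corollary 1, the maximal pairs with $k\ge1$ are $(k,f)=(1,3)$ and $(2,2)$.

Put $a=(0,a_{52},a_{53},a_{54})$, and let $\mathcal L_{\mathbb W}$ denote the principal submatrix of the Laplacian on $\mathbb W$. Since $\mathcal L_{\mathbb W}\mathbf 1=a$, the space $\mathcal U$ is the orthogonal complement of $\mathbf 1,a,\mathcal L_{\mathbb W}a,\dots$.

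| $(a_{12},a_{23},a_{34})$ | $a$ | Basis of $\mathcal U$ | Result |
|---|---|---|---|
| $(1,1,1)$ | $(0,1,1,1)$ | empty | all velocities revealed |
| $(6,3,4)$ | $(0,3,1,1)$ | $(2,1,-1,-2)$ | 1-private, 3-secure |
| $(4,4,2)$ | $(0,1,2,3)$ | $(1,-2,1,0)$, $(0,1,-2,1)$ | 2-private, 2-secure |

In the first row, $\mathcal L_{\mathbb W}a=(-1,2,1,1)$ and $\mathcal L_{\mathbb W}^2a=(-3,6,0,1)$ complete $\mathbf 1,a$ to a basis. In the second, the displayed vector has eigenvalue 3, and $\mathcal L_{\mathbb W}a=(-18,33,-5,1)$ is independent of $\mathbf 1,a$. In the third, $\mathcal L_{\mathbb W}a=5a-4\cdot\mathbf 1$.

### B. Comparison with Existing Works

The first row has the same privacy and detection properties as the strategy of [1]: every intermittent ZDA is detected, and only a translation is hidden. Corollary 2 shows that the cost of moving away from this point is small. If $H$ is connected and every non-monitored agent can be hidden at all, then this can be done so that a stealthy intermittent ZDA must compromise all of them.

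The results also quantify, for this attack class, the conflict identified in [6]. Unlike the observability-blocking methods of [10], [11], they need no additional feedback and retain a symmetric Laplacian on the prescribed links.

## VIII. Conclusion

Hiding every group of $k$ non-monitored agents limits the guaranteed detection of intermittent ZDAs to $N-k$ misbehaving agents. When the non-monitored agents induce a connected graph, we have determined exactly when this limit is attainable for one monitored agent and for $k=1$. For general monitored sets, we have found the degree threshold up to a constant factor. Disconnected $H$, and approximate privacy with weights of bounded ratio or finite precision, remain open.

## Appendix A: Auxiliary Lemmas

**Lemma 2** ([19, Section 8.10]). *Let $p$ be a monic polynomial over a unique factorization domain, and suppose that its reduction modulo a prime ideal has no repeated roots. With suitable numbering of the roots, the Galois group of the reduction is a permutation subgroup of that of $p$. Both groups are taken over the respective fraction fields.*

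**Lemma 3.** *Let $\mathcal L(w)$ be the Laplacian of a connected graph on $N\ge2$ vertices with indeterminate weights $w$. Then $p(\lambda)=\det(\lambda I-\mathcal L(w))/\lambda$ is irreducible over $\mathbb Q(w)$, with Galois group $S_{N-1}$.*

*Proof.* By Lemma 2, we may set the weights outside a spanning tree to zero. For trees we use induction, the case $N=2$ being trivial.

Let $N\ge3$ and let $e$ be a pendant edge. Setting $w_e=0$ reduces $p$ to $\lambda p_0(\lambda)$, where $p_0$ belongs to the tree with that leaf removed. By induction, $p_0$ is irreducible with group $S_{N-2}$, and $p_0(0)\ne0$. By Lemma 2, the stabilizer of some root of $p$ has order $(N-2)!$. It remains to prove that $p$ is irreducible.

Otherwise, Gauss's lemma gives monic factors of $p$ in $\mathbb Q[w][\lambda]$ that reduce to $\lambda$ and $p_0$. Since $p$ is homogeneous in $(\lambda,w)$, the first factor is $\lambda-cw_e$ with $c\in\mathbb Q$. Setting all other weights to zero gives $c\in\{0,2\}$.

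By the matrix-tree theorem, the roots of $p$ have product $N\prod_{e'}w_{e'}$, and those of $p_0$ have product $(N-1)\prod_{e'\ne e}w_{e'}$. Dividing the first identity by $w_e$ and then setting $w_e=0$ gives $c=N/(N-1)$. This is a contradiction for $N\ge3$. ∎

**Lemma 4.** *Give a connected graph on $N\ge2$ vertices a generic weighting $w$. Let $\mathbb I$ be a set of vertices, and let $X$ be an $|\mathbb I|\times h$ matrix over $\mathbb Q(w)$ of rank $h\ge0$. If $|\mathbb I|=N$, assume that some column of $X$ has nonzero sum. If $Q$ consists of at most $|\mathbb I|-h$ nonconstant eigenvectors with distinct eigenvalues, then $[X,Q_{\mathbb I}]$ has full column rank. In particular, nonconstant eigenvectors have no zero entry.*

*Proof.* We use the conjugation argument of [14]. By Lemma 3, the nonzero eigenvalues $\lambda_j$ are distinct and conjugate. We may therefore write their eigenvectors as $q(\lambda_j)$, for one vector $q$ of polynomials over $\mathbb Q(w)$.

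These eigenvectors span $\mathbf 1^\perp$. Their restrictions, together with the columns of $X$, thus span $\mathbb R^{\mathbb I}$. Hence some $|\mathbb I|-h$ of them complete $X$ to a nonsingular matrix. The Galois group fixes $X$, permutes the $q(\lambda_j)$ arbitrarily, and sends nonzero determinants to nonzero determinants. So every choice of $|\mathbb I|-h$ eigenvectors works. ∎

**Lemma 5** ([20]). *On a positively weighted tree, a Laplacian eigenvector $x$ without zero entries belongs to a simple eigenvalue.*

*Proof.* If $x'$ has the same eigenvalue, then $w_{ij}(x_ix'_j-x_jx'_i)$ is a divergence-free flow. On a tree it must vanish, so $x'_i/x_i$ is constant. ∎

**Lemma 6** ([21, Chapter II]). *Let $L(\mu)$ be an analytic family of symmetric matrices, and let $E$ be the eigenspace of $L(0)$ for $\lambda$. Suppose that $x\in E$ belongs to a simple eigenvalue of the compression of $L'(0)$ to $E$. For small $\mu>0$, the matrix $L(\mu)$ has a simple eigenvalue and an associated eigenvector that tend to $\lambda$ and $x$ as $\mu\to0$.*

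## Appendix B: Proof of Proposition 1

Let $r$ be the initial topology and put $x=(2I+\mathcal L_r)^{-1}u\in\mathcal U$. Then $\mathbf z(t)=e^{t-t_0}(x,x)$ solves the deviation dynamics with $g(t)=e^{t-t_0}u$. Take $d=0$, and stop the injection before the first switch. The deviation stays in $\mathcal Z$, so the attack is stealthy.

Conversely, stealthiness makes $C\mathbf z$ constant during the pause. Hence $A_r\mathbf z(\zeta)$ is unobservable for $(C,A_r)$. Write $\mathbf z(\zeta)=(x,v)$. Lemma 1, applied to the single topology $r$, gives

$$
v\in\mathcal U_r+\mathbb C\mathbf 1,\qquad \mathcal L_rx+v\in\mathcal U_r.
$$

The second relation implies $\mathbf 1^\top v=0$, so $v\in\mathcal U_r$. The velocity equation just before $\zeta$ now yields

$$
e^{\eta(\zeta-\xi)}g_0=\eta v+(v+\mathcal L_rx)\in\mathcal U_r. \qquad ∎
$$

## Appendix C: Proof of Theorem 1

Fix a topology. For $u\in\mathcal U$ and $m\in\mathbb B$, the equation $[\mathcal L_ru]_m=0$ reads

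$$
\sum_{i\in\mathbb W_m}a_{mi}u_i=0. \tag{5}
$$

Thus $\mathcal U$ does not project onto the coordinates $\mathbb W_m$, and $k<\delta$. No coordinate of $\mathbb W$ vanishes identically on $\mathcal U$, so some $u\in\mathcal U$ has no zero on $\mathbb W$. By (5), its signs give a two-coloring.

By Lemma 1, some $u\in\mathcal U$ takes the values $(1,0,\dots,0)$ on $k$ chosen agents of $\mathbb W$. Its support has size at most $N-k+1$, so Proposition 1 gives $f\le N-k$. If $\dim\mathcal U>k$, a nonzero vector of $\mathcal U$ vanishes on $k$ agents of $\mathbb W$, and then $f<N-k$. ∎

## Appendix D: Proof of Proposition 2

Since $P$ is balanced, $|\mathbb W_m|\ge k+1$, and the vectors positive on $\mathbb W_m$ form a nonempty open subset of $\mathcal Y_m$. By Lemma 4, all maximal minors of $P$ and $[\mathbf 1,P]$ are nonzero. The same holds for $[P,q]$ when $q$ is any further nonconstant eigenvector, since then $k+1<N$.

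Consequently, for each of the other $N-k$ eigenvectors $q$, the form $a\mapsto q^\top a$ is nonzero on $\mathcal Y_m$. Step 1 only requires avoiding finitely many hyperplanes.

Near $(\mu,a)=(0,a^0)$, the matrix (4) has simple eigenvalues. Its eigenvectors can be chosen analytic, with $P(0,a)=P$. On $\prod_m\mathbb R^{\mathbb W_m}$, define

$$
\Psi(\mu,a)=\big(P(\mu,a)^\top a_m\big)_{m\in\mathbb B}.
$$

The map $\Psi(0,\cdot)$ is linear and vanishes at $a^0$. It is onto because each $P_{\mathbb W_m}$ has rank $k$. The implicit function theorem gives $a(\mu)\to a^0$ with $\Psi(\mu,a(\mu))=0$. For small $\mu$, positivity, the non-orthogonality conditions of step 1, and the nonzero minors all persist.

In topology $r$, the principal submatrix of $\mathcal L_r$ on $\mathbb W$ is $\gamma_r$ times (4). A vector vanishing on $\mathbb M$ is an eigenvector of $\mathcal L_r$ exactly when its restriction is an eigenvector of (4) orthogonal to every $a_m(\mu)$. Hence $\mathcal U_r$ is the column space of $P(\mu,a(\mu))$ for every $r$. ∎

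## Appendix E: Proof of Theorem 2

By Proposition 2, it suffices in each case to find a generic weighting of $H$ with $k$ nonconstant eigenvectors that form a balanced matrix.

### A. Connected Partition

Give weight 1 to the edges inside the parts and weight 0 to the others. The Laplacian kernel consists of the vectors that are constant on each part. Let $P^0$ be a basis matrix of its $k$-dimensional subspace of vectors with sum zero.

The matrix $P^0$ has one row value for each part. These $k+1$ values span $\mathbb R^k$, and their sum weighted by the part sizes is zero. Every $\mathbb W_m$ contains all of them, so $P^0$ is balanced.

For nearby generic weights, the spectral subspace of the $k+1$ smallest eigenvalues is close to this kernel and contains $\mathbf 1$. Its $k$ nonconstant eigenvectors span a space close to the column space of $P^0$. They therefore form a balanced matrix.

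### B. Two-Colorable Neighborhoods

Let $s_i\in\{\pm1\}$ be the coloring, which is not constant, and let $T$ be a spanning tree of $H$. We construct an eigenvector with these signs.

For an edge $ij$ of $T$, let $S_{ij}(x)$ be the sum of $x$ over the component of $T-ij$ containing $i$. A vector with sum zero is an eigenvector with eigenvalue 1 if

$$
w_{ij}(x_i-x_j)=S_{ij}(x)\quad\text{for every edge }ij. \tag{6}
$$

Call an edge *mixed* if its ends have opposite signs. Assign positive numbers $\phi_e$, linearly independent over $\mathbb Q$, to the mixed edges. Deleting these edges leaves subtrees $\Omega$ of constant sign. For $X\subseteq\Omega$, let $\phi(X)$ be the sum of $\phi_e$ over the mixed edges meeting $X$. Put

$$
x_i^0=s_i\,\phi(\Omega)/|\Omega|\qquad(i\in\Omega).
$$

This vector has the required signs and sum zero. On a mixed edge, $S_{ij}(x^0)=s_i\phi_{ij}$ has the sign of $x_i^0-x_j^0$. Any other edge splits some $\Omega$ into parts $X\ni i$ and $Y\ni j$. For it, $x_i^0=x_j^0$ and

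$$
S_{ij}(x^0)=s_i\,\frac{|X|\phi(Y)-|Y|\phi(X)}{|\Omega|}\neq0
$$

by rational independence.

Since $T$ is a tree, there is a vector $x^1$ with sum zero and $x_i^1-x_j^1=S_{ij}(x^0)$ on every edge. Put $x=x^0+\epsilon x^1$ with $\epsilon>0$ small. Then $x$ has the required signs, and $x_i-x_j$ and $S_{ij}(x)$ have the same nonzero sign on every edge. So (6) defines positive weights.

By Lemma 5, the eigenvalue is simple. The signs therefore persist under a small perturbation to a generic weighting of $H$. A single column with both signs on every $\mathbb W_m$ is balanced.

### C. Large Neighborhoods

We assign each vertex a target in $\{\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$, so that each $\mathbb W_m$ contains every target. We then make the rows of an eigenvector matrix point close to these targets.

**1) Stars and blocks.** A minimal edge cover of $H$ partitions $\mathbb W$ into stars with at least two vertices each. Order them so that each star after the first is adjacent to an earlier one, and select one such connecting edge. The stars and connecting edges form a spanning tree.

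Divide the stars into *blocks*, with a sign $s_i$ on each vertex. A two-vertex star is one block, with opposite signs. In a larger star, divide the leaves into blocks of two or three, using both signs in each. Then add the center, with sign $+$, to one of these blocks. Every block has at most four vertices.

If a block receives the label $\beta\in\{\pm e_1,\dots,\pm e_k\}$, each of its vertices receives the target $\tau_i=s_i\beta$.

**2) Choice of labels.** Put $\Lambda=\ln(4b)$ and $\nu=\lceil\delta/4\rceil\ge16k\Lambda$. From each $\mathbb W_m$, choose $\nu$ representatives in distinct blocks. A representative is *free* while its block is unlabeled.

We proceed in rounds $j=1,\dots,k$. In round $j$, each $\mathbb W_m$ will acquire both targets $\pm e_j$ and lose at most $8\Lambda$ free representatives. At the start of each round it then has at least $\nu/2$ free representatives.

Independently, give each unlabeled block the label $e_j$ with probability $p=2\Lambda/\nu$, the label $-e_j$ with probability $p$, and no label otherwise. For a given $m$, each of the two targets is missed with probability at most $(1-p)^{\nu/2}\le e^{-\Lambda}$. The number $X$ of representatives lost satisfies

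$$
\Pr(X\ge8\Lambda)\le2^{-8\Lambda}(1+2p)^\nu\le e^{(4-8\ln2)\Lambda}\le e^{-\Lambda}.
$$

The total failure probability is at most $3be^{-\Lambda}=3/4$, so the round can be completed. After round $k$, label the remaining blocks $e_1$.

**3) Tuned subtrees.** Write $\tau_i=\theta_ie_{j(i)}$ with $\theta_i=\pm1$, and call $j(i)$ the *color* of $i$. Fix $\epsilon>0$ so small that any matrix whose normalized rows are within $\epsilon$ of their targets is balanced. Put

$$
I_j=\big((4N)^j,\ 2(4N)^j\big).
$$

Call a positively weighted subtree *tuned* if the following two conditions hold.

- For each color $j$ present in it, it has a simple eigenvalue in $I_j$, with a chosen eigenvector $x^j$.
- With $x^j=0$ for absent colors, every row $(x_i^1,\dots,x_i^k)$ is nonzero, and its normalization is at distance less than $\epsilon$ from $\tau_i$.

Being tuned is an open condition on the weights.

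**4) Tuning one star.** Given any $\lambda\in I_1\times\dots\times I_k$, we claim that a star can be tuned with these further properties:

- its chosen eigenvalues are the $\lambda_j$ of the colors present, and their eigenvectors have no zeros;
- the $\lambda_j$ of absent colors are not eigenvalues;
- the construction extends analytically to nearby $\lambda$.

For two vertices of color $j$, use the weight $\lambda_j/2$.

For a larger star with center $c$, choose numbers $\psi_i$ on the leaves, with signs $\theta_i$ and sum zero within each color. This is possible because each color present occurs on leaves of both signs. For small parameters $\kappa_j$, define the leaf weights by

$$
w_i=\frac{\lambda_{j(i)}\psi_i}{\psi_i-\kappa_{j(i)}}.
$$

For each color $j$ present, put

$$
x_c^j=\kappa_j,\qquad
x_i^j=\begin{cases}\psi_i,&j(i)=j,\\ \kappa_jw_i/(w_i-\lambda_j),&j(i)\ne j.\end{cases}
$$

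Every leaf equation $w_i(x_i^j-x_c^j)=\lambda_jx_i^j$ holds. Because Laplacian columns sum to zero, the equation at the center is then equivalent to $\mathbf 1^\top x^j=0$.

When all $\kappa_j$ vanish, $\mathbf 1^\top x^j$ is the sum of $\psi_i$ over the leaves of color $j$. Select one $\psi_i$ of each color as an unknown. The Jacobian of these sums is the identity. The implicit function theorem therefore solves all center equations, analytically in the $\kappa_j$ and $\lambda$.

Take $\kappa_{j(c)}=\theta_c\kappa$, and $\kappa_j=\kappa^2$ for the other colors present. As $\kappa\downarrow0$, every normalized row tends to its target, and $w_i\to\lambda_{j(i)}>0$. For small $\kappa>0$, the eigenvectors have no zeros, so their eigenvalues are simple by Lemma 5.

If color $j$ is absent, then $\lambda_j\ne w_i$ for all leaves $i$. An eigenvector for $\lambda_j$ would thus be nonzero at the center and would require

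$$
1+\sum_i\frac{w_i}{w_i-\lambda_j}=0.
$$

In the limit $\kappa\downarrow0$, terms with $j(i)>j$ are positive, and terms with $j(i)<j$ exceed $-1/N$. The left side is therefore positive for small $\kappa$. Fixing such a $\kappa$ proves the claim.

**5) Joining the stars.** Suppose that the subtree $T'$ formed by the earlier stars is tuned, with eigenvalues $\lambda_j$ and eigenvectors $x^j$. By openness, we may take its weights generic. By Lemma 4, its chosen eigenvectors then have no zeros. For each color absent from $T'$, choose $\lambda_j\in I_j$ outside the spectrum of $T'$.

Tune the next star to these values $\lambda_j$, with eigenvectors $y^j$. Let $uv$ be the connecting edge, with $u\in T'$. Give this edge weight $\mu$, and simultaneously retune the star to the values $\lambda_j+\mu\rho_j$. Let $L(\mu)$ be the resulting Laplacian.

If color $j$ occurs on exactly one side, put $\rho_j=0$. Then $\lambda_j$ is simple for $L(0)$, and its eigenvector $(x^j,y^j)$ continues to small $\mu$.

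If color $j$ occurs on both sides, write $x=x^j$ and $y=y^j$. The eigenspace of $L(0)$ consists of the vectors $(\alpha x,\beta y)$. On it, $L'(0)$ has the quadratic form

$$
(\alpha x_u-\beta y_v)^2+\rho_j\|y\|^2\beta^2.
$$

Its off-diagonal coefficient $-x_uy_v$ is nonzero, so the compression has two distinct eigenvalues. The choice

$$
\rho_j=\frac{x_u(x_u-y_v)}{\|x\|^2}-\frac{y_v(y_v-x_u)}{\|y\|^2}
$$

makes $(x,y)$ an eigenvector of the compression. By Lemma 6, $L(\mu)$ has a simple eigenvalue near $\lambda_j$ whose eigenvector tends to $(x,y)$.

All rows thus tend to their previous values, so the enlarged subtree is tuned for small $\mu>0$. By induction, the spanning tree can be tuned. Its $k$ chosen eigenvectors form a balanced matrix. Their eigenvalues are simple and positive, so this persists for a nearby generic weighting of $H$. ∎

## Appendix F: Proof of Theorem 3

Put $q=\lfloor\log_4b\rfloor$. Let $H$ be a star with center $c$ and $2q$ disjoint groups of $\lceil k/2\rceil$ *marked* leaves. There are at most $q(k+1)$ marked leaves. Add unmarked leaves until $N\ge2k$.

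For each choice of $q$ groups, attach a monitored agent to all their leaves. This uses $\binom{2q}{q}\le b$ agents. Duplicate some of them to reach $b$. Then $\delta=q\lceil k/2\rceil$.

Suppose that a $k$-optimal design exists. By Theorem 1 and Proposition 1, $\dim\mathcal U=k$, and a nonzero vector of $\mathcal U$ has at most $k-1$ zeros on $\mathbb W$. Fix one topology. For a leaf $i$, let $w_i$ be the weight of $ci$, and let $\pi_i$ be its diagonal Laplacian entry. An eigenvector $u\in\mathcal U$ with eigenvalue $\lambda$ satisfies

$$
(\pi_i-\lambda)u_i=w_iu_c. \tag{7}
$$

Choose an eigenbasis of $\mathcal U$ in which at most one vector for each eigenvalue is nonzero at $c$. Let $\lambda_1<\dots<\lambda_p$ be the eigenvalues of the basis vectors that are nonzero at $c$. Privacy gives $p\ge1$. By (7), no $\pi_i$ equals any $\lambda_j$. By (5), each function

$$
F_m(\lambda)=\sum_{i\in\mathbb W_m}\frac{a_{mi}w_i}{\pi_i-\lambda}
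$$

vanishes at all the $\lambda_j$. It is positive to the left of its poles, negative to their right, and strictly increasing between consecutive poles. Hence:

$(*)$ For every $m$, each of the $p+1$ open intervals determined by the $\lambda_j$ contains some $\pi_i$ with $i\in\mathbb W_m$.

Suppose first that $p<k$. By (7), each of the other $k-p$ basis vectors is supported on a level set of $\pi$. Each has at least $N-k+1>N/2$ nonzero entries, so the level set is the same for all of them. Let $\ell$ leaves lie outside it.

The span of these vectors vanishes at those leaves and at $c$. It contains a nonzero vector with $k-p-1$ further zeros. Thus $\ell+k-p\le k-1$, or $\ell+1\le p$. So $\pi$ takes at most $p$ values on the leaves, contradicting $(*)$.

Therefore $p=k$. One of the $k+1$ intervals contains $\pi_i$ for at most $q$ marked leaves. These leaves lie in at most $q$ groups. A monitored agent attached to $q$ other groups contradicts $(*)$. ∎

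## Appendix G: Proof of Theorem 4

Within the fixed class, the attack and the reference output do not vary, while $\breve y$ is affine in the initial state. The states with $\breve y=y$ on $[t',t'')$ therefore form an affine subspace or the empty set. Suppose that they form the whole class.

Let $\widehat A$ be the system matrix for $\widehat{\mathcal L}$. The homogeneous flow up to $t'$ maps $\mathcal Z$ onto itself. Taking differences of trajectories shows that $\mathcal Z$ is unobservable for $(C,\widehat A)$.

Let $\widehat{\mathcal U}$ be the largest $\widehat{\mathcal L}$-invariant space of vectors that vanish on $\mathbb M$. Identity (2) also holds for $\widehat A$. Applying its powers to $(0,u)$, $u\in\mathcal U$, gives $\mathcal U\subseteq\widehat{\mathcal U}$. Hence

$$
\Delta\mathcal U\subseteq\widehat{\mathcal L}\mathcal U+\mathcal L_r\mathcal U\subseteq\widehat{\mathcal U}.
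$$

Fix $i\in\mathbb D\setminus\mathbb M$. If $\mathbb D$ meets $\mathbb M$, then $|\mathbb D\setminus\mathbb M|\le k$, so some $u\in\mathcal U$ agrees with $e_i$ on $\mathbb D$. Otherwise, the nonzero minors of $[\mathbf 1,P]$ give a vector $u+\alpha\mathbf 1$ that does so. In both cases, $\Delta e_i=\Delta u\in\widehat{\mathcal U}$.

Vectors in $\widehat{\mathcal U}$ vanish on $\mathbb M$, so it follows that $\Delta\widehat{\mathcal U}\subseteq\widehat{\mathcal U}$. Thus $\widehat{\mathcal U}$ is $\mathcal L_r$-invariant, and $\widehat{\mathcal U}\subseteq\mathcal U_r=\mathcal U$.

Now $\Delta e_i\in\mathcal U$ has at most $|\mathbb D|\le N-k$ nonzero entries. It must vanish, which contradicts $i\in\mathbb D$. ∎

## Appendix H: Proof of Theorem 5

Take the generic weighting and the matrix $P$ from Appendix E, and put $R=(I+\mathcal L_H)^{-1}$. Fix $m\in\mathbb B$ and $\mathbb J\subseteq\mathbb W$ with $|\mathbb J|=h$.

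By Menger's theorem, there are $h$ vertex-disjoint paths from $\mathbb J$ to $\mathbb W_m$, possibly of length zero. Temporarily put weight 1 on these paths and 0 elsewhere. Then $R$ is block diagonal with entrywise positive blocks, so the minor indexed by the two sets of endpoints is nonzero. This minor is a rational function of the weights over $\mathbb Q$. It is therefore nonzero at our generic weighting, and the submatrix $R_{\mathbb W_m,\mathbb J}$ has rank $h$.

Every column of $R$ has sum 1, and $|\mathbb W_m|\ge h+k$. By Lemma 4, $[R_{\mathbb W_m,\mathbb J},P_{\mathbb W_m}]$ has full column rank. Thus $a\mapsto(Ra)_{\mathbb J}$ maps $\mathcal Y_m$ onto $\mathbb R^h$.

It follows that every minor of order at most $h$ of the matrix with rows $a_m^\top R$, $m\in\mathbb B$, is a nonzero polynomial on $\prod_m\mathcal Y_m$. In step 1 of Procedure 1, avoid the zeros of these polynomials too. Let $\mathcal L_{\mathbb W}$ be the final matrix (4). For small $\mu$, all minors of order at most $h$ of the matrix with rows

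$$
a_m^\top(I+\mathcal L_{\mathbb W})^{-1},\qquad m\in\mathbb B, \tag{8}
$$

remain nonzero.

Consider a stealthy attack on a dwell interval of topology $r$ that starts with zero deviation. The monitored velocity and position deviations vanish throughout it. The remaining position deviations $\mathbf x$ satisfy

$$
\ddot{\mathbf x}+\dot{\mathbf x}+\gamma_r\mathcal L_{\mathbb W}\mathbf x=g_{\mathbb W},\qquad
a_m^\top\mathbf x=0\quad(m\in\mathbb B\setminus\mathbb K).
$$

Since $b\ge h\ge|\mathbb K|$, there are at least $|\mathbb K\cap\mathbb W|$ such constraints. If $\mathbb K\cap\mathbb W\ne\emptyset$, select that many. The square transfer matrix $F(s)$ from $g_{\mathbb K\cap\mathbb W}$ to the selected quantities is a submatrix of (8) when $s^2+s=\gamma_r$. It is therefore invertible as a rational matrix.

For large $\nu$, the matrix $s^{-\nu}F(s)^{-1}$ is proper and defines a causal filter. Applying it to the zero signals shows that the $\nu$-fold integral of $g_{\mathbb K\cap\mathbb W}$ vanishes on the interval. Hence $g_{\mathbb W}=0$ almost everywhere, and $\mathbf x=0$. The equations of the monitored agents then give $g_{\mathbb M}=0$ almost everywhere. Induction over the dwell intervals completes the proof. ∎
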